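# CLUSTERING STRUCTURE IDENTIFICATION WITHOUT A WEIGHT MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the vertices of a similarity graph are listed cluster by cluster, clustering reduces to cutting the list. The BDSL algorithm does this by greedy splitting of the normalized cut. Its known guarantee concerns the expected weight matrix of a Gaussian block model in a correct order. We remove the model and the expectation. Firstly, we prove that BDSL is exact on every symmetric matrix with positive degrees that satisfies one linear inequality with optimal coefficients. This contains the earlier guarantee and extends it to noisy matrices whose order depends on the noise. Secondly, we prove that BDSL is exact on every nonnegative graph whose within-cluster cohesion exceeds 8/3 times its between-cluster leakage, and that 8/3 is optimal. Finally, we relax the order. Minimum cuts recover the clusters when a fraction δ of each is misplaced and the ratio exceeds 2/(1−2δ). With no order, a semidefinite program is exact when the within-cluster spectral gap exceeds twice the leakage. This improves the factor 4 of Ling and Strohmer, and no method can succeed with a factor below 2.

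## 1 INTRODUCTION

Many datasets reach a clustering method only as a table of pairwise similarities. The normalized cut of Shi & Malik (2000) is a standard criterion for grouping such data, but it is hard to optimize. One way around this is to order the samples first, so that the clusters become diagonal blocks, and then to search only for the block boundaries.

Anonymous (n.d.) follows this plan. A density-based traversal produces the order, and a greedy binary segmentation, BDSL, finds the boundaries. Theorems 3.1 and 3.2 of that paper state that BDSL finds the true boundaries in expectation under a Gaussian block model. The guarantee has three restrictions. 1) It evaluates the criterion on the mean matrix, which is never observed. 2) The mean is constant inside each cluster and takes a single value between clusters, which excludes sparse graphs and elongated clusters. 3) No vertex may be out of place. Moreover, the order is computed from the weights, so the entries of the ordered matrix need not be independent even when the original entries are.

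Related work falls into two groups. The first uses an order. Zhao (2024) combines splitting with refinement and gives optimality guarantees in specific cases. Brault et al. (2017) prove consistency of least-squares estimates of diagonal blocks, and Dadon et al. (2023) determine, up to logarithmic factors, when consecutive submatrices can be recovered. These two papers assume block-constant means and independent noise. For sequences, the principle that noiseless binary segmentation cuts at a true change point goes back to Venkatraman (1992).

The second group treats arbitrary unordered graphs. Kannan et al. (2004) give approximation guarantees for recursive cutting. Ling & Strohmer (2020) prove that a semidefinite relaxation of the normalized cut is exact when the within-cluster spectral gap exceeds about four times the leakage of every vertex. Boedihardjo et al. (2021) show, for the ratio cut, that a factor of two makes a partition optimal. That condition certifies a partition but does not find it.

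In this paper, we compare a cut inside a cluster with the cuts at its two ends through an exact identity. The identity gives two deterministic conditions under which the unmodified BDSL algorithm is exact (Theorems 3.2 and 3.3), both with optimal constants. We then weaken the ordering hypothesis (Theorem 3.4) and remove it (Theorem 3.5). All proofs are in Appendix A.

## 2 Review of Graph Partition and Block-Diagonal Structure Learning

### 2.1 Graph Partition

Let $V=\{1,\dots,N\}$ and let $W=(w_{ij})$ be symmetric with positive degrees $d_i=\sum_j w_{ij}$. Diagonal entries are allowed. Negative entries are allowed unless we write $W\ge0$. For $A,B\subseteq V$, put

$$W(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad v(A)=W(A,V),\qquad \mathrm{cut}(A)=W(A,V\setminus A).$$

For nonempty $A$, let $P(A,B)=W(A,B)/v(A)$ and $f(A)=P(A,A)$. Set $f(\emptyset)=0$. The normalized cut of a partition into $K$ sets is $K-\sum_k f(A_k)$.

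The **gain** from separating disjoint sets is $h(A,B)=f(A)+f(B)-f(A\cup B)$. If their volumes are $a,b>0$, expanding both sides gives

$$h(A,B)=\frac{ab}{a+b}\,x^{\mathsf T}Wx,\qquad x=\frac{\mathbf 1_A}{a}-\frac{\mathbf 1_B}{b}.\tag{1}$$

The true clusters $C_1,\dots,C_K$ partition $V$, with $2\le K<N$. The order is **correct** if every cluster is an interval.

### 2.2 Block-Diagonal Structure Learning

**Algorithm 1** BDSL (Anonymous, n.d.).

```
Input: an ordered graph W and the number K.
Start with the single block V.
repeat K-1 times
    Among all splits of a current block into two nonempty
    intervals A, B, perform one with the largest gain h(A,B).
Output: the K blocks.
```

In the model of that paper, the mean matrix is

$$M=\beta\mathbf 1\mathbf 1^{\mathsf T}+\sum_k\mu_k\mathbf 1_{C_k}\mathbf 1_{C_k}^{\mathsf T},\qquad \mu_k>0,\quad\beta\ge0.\tag{2}$$

The expected criterion is computed there by substituting $M$ for $W$. The earlier guarantee therefore says that Algorithm 1 returns the clusters on input $M$ in a correct order.

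## 3 Clustering Guarantees

### 3.1 Block-Diagonal Structure Learning on an Arbitrary Graph

Suppose the order is correct. An **aligned interval** is a nonempty union of consecutive clusters. An **inner split** $(A,B)$ divides one cluster into a nonempty prefix and a nonempty suffix.

**Definition 3.1.** Let

- $\omega$ be the minimum of $h(L,R)$ over adjacent aligned intervals $L,R$;
- $\theta$ be the maximum of $h(A,B)$ over inner splits;
- $\xi$ be the maximum of $|P(A,J)-P(B,J)|$ over inner splits $(A,B)$ and aligned intervals $J$.

The number $\xi$ measures how far the random walk on the graph is from being lumpable, a property that Meilă & Shi (2001) connected with the normalized cut.

The difficult competitors for BDSL are cuts through a cluster that still shares its block with other clusters. Definition 3.1 does not involve their gains. The following identity controls them.

**Theorem 3.1.** Let $L,A,B,R$ be disjoint, with $A,B$ nonempty. Put $C=A\cup B$, $a=v(A)$, $b=v(B)$, $c=a+b$, $\alpha=a/c$ and $Q(S)=P(A,S)-P(B,S)$. Let

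$$g_0=h(L,C\cup R),\qquad g=h(L\cup A,B\cup R),\qquad g_1=h(L\cup C,R).$$

Then

$$(1-\alpha)g_0+\alpha g_1-g=\frac{ab}{c}\left[\frac{\Gamma_L}{v(L\cup A)}+\frac{\Gamma_R}{v(B\cup R)}\right],\tag{3}$$

where

$$\begin{aligned}\Gamma_L&=h(L,C)-h(A,B)-2\big[(1-\alpha)Q(L)+\alpha Q(L\cup C)\big],\\ \Gamma_R&=h(C,R)-h(A,B)+2\big[\alpha Q(R)+(1-\alpha)Q(C\cup R)\big].\end{aligned}$$

**Theorem 3.2.** If the order is correct and

$$\omega>\theta+2\xi,$$

then BDSL returns $C_1,\dots,C_K$, however ties are broken.

For the matrix (2) we have $\theta=\xi=0<\omega$ (Section 4.2), so the earlier guarantee is a special case. For nonnegative graphs there is also a condition stated directly in terms of edges.

**Definition 3.2.** For $W\ge0$, the **cohesion** is

$$\phi=\min_{\text{inner splits }(A,B)}W(A,B)\left(\frac1{v(A)}+\frac1{v(B)}\right).$$

The **leakage** $\varepsilon$ is the maximum of $P(A,V\setminus C)$ over clusters $C$ and nonempty prefixes or suffixes $A$ of $C$, including $C$ itself.

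**Theorem 3.3.** If $W\ge0$, the order is correct and

$$\phi>\tfrac83\,\varepsilon,$$

then BDSL returns $C_1,\dots,C_K$, however ties are broken.

Neither theorem restricts the number of clusters, their relative volumes or the spread of the degrees. Neither requires a spectral gap. For example, let each cluster be a unit-weight path on $n$ vertices in its natural order, with light edges between clusters. Then $\phi$ has order $1/n$, whereas the spectral gap has order $1/n^2$. Theorem 3.3 tolerates about $n$ times as much leakage here as a spectral condition does.

### 3.2 Imperfect Graph Ordering

In this subsection $W\ge0$, and the clusters need not be intervals.

**Definition 3.3.** Let $\phi_*$ be the cohesion minimized over all divisions of a cluster into two nonempty sets. Let $\varepsilon_*=\max_k\max_{i\in C_k}P(\{i\},V\setminus C_k)$. Let $\lambda$ be the largest number such that, for every cluster $C$ and every $z\in\mathbb R^C$,

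$$\sum_{i<j\in C}w_{ij}(z_i-z_j)^2\ge\lambda\sum_{i\in C}d_i(z_i-\bar z)^2,\qquad \bar z=\frac1{v(C)}\sum_{i\in C}d_iz_i.\tag{4}$$

For $0\le\delta<1/2$, the order is **$\delta$-correct** if $V$ has a partition into intervals $J_1,\dots,J_K$ with $v(C_k\cap J_k)\ge(1-\delta)v(C_k)$ for every $k$.

For indicator vectors, (4) holds with best constant $\phi_*$. Hence $\lambda\le\phi_*$.

Misplaced vertices can be corrected by minimum cuts. Improving a reference set in this way is the idea of Andersen & Lang (2008). Here the order supplies the reference sets, and a vertex-by-vertex test rejects wrong answers.

**Algorithm 2** Interval repair.

```
Input: an ordered graph W >= 0 and a threshold tau.
for each interval J
    Find S minimizing cut(S) + tau * v(S symmetric-difference J).
    Keep S if it is nonempty and every vertex i sends weight
    less than tau * d_i across the cut (S, V \ S).
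Output: the inclusion-minimal sets among those kept.
```

Each minimization is one minimum cut computation: join $i$ to the source if $i\in J$ and to the sink otherwise, with capacity $\tau d_i$. The algorithm thus runs in polynomial time. It takes $\tau$ as input in place of $K$.

**Theorem 3.4.** Suppose the order is $\delta$-correct and $(1-2\delta)\phi_*>2\varepsilon_*$. Then Algorithm 2 returns $C_1,\dots,C_K$ for every $\tau$ with $\varepsilon_*/(1-2\delta)<\tau\le\phi_*/2$.

If the order is useless, we solve the following program over symmetric matrices $X$:

$$\begin{aligned}\text{maximize}\quad&\langle W,X\rangle\\ \text{subject to}\quad&X\succeq0,\quad X\ge0,\quad Xd=\mathbf 1,\quad \textstyle\sum_id_iX_{ii}=K,\\ &X_{ij}+X_{il}\le X_{ii}+X_{jl}\quad\text{for all }i,j,l.\end{aligned}\tag{5}$$

Without the last line, this is the relaxation studied by Ling & Strohmer (2020), up to scaling. The triangle inequalities are also known. De Rosa & Khajavirad (2022) use them for K-means, and Makarychev et al. (2014) use triangle inequalities to solve stable Max-Cut instances exactly.

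**Theorem 3.5.**

1) If $\lambda>2\varepsilon_*$, the unique solution of (5) is $X^*=\sum_k\mathbf 1_{C_k}\mathbf 1_{C_k}^{\mathsf T}/v(C_k)$.

2) If $\phi_*>2\varepsilon_*$, the clusters uniquely minimize the normalized cut among all partitions into $K$ nonempty sets.

Ling & Strohmer require $\varepsilon_*/(1-\varepsilon_*)<\lambda_{\rm iso}/4$, where $\lambda_{\rm iso}$ is defined by (4) with within-cluster degrees. Since $\lambda\ge(1-\varepsilon_*)\lambda_{\rm iso}$, their condition implies $\lambda>4\varepsilon_*$. Part 1 halves this requirement. Part 2 is a by-product, and is a normalized-cut counterpart of the certificate of Boedihardjo et al. (2021).

## 4 Examples and Applications

### 4.1 Synthetic Graphs Showing That the Constants Are Optimal

**Proposition 4.1.**

1) Let $0<\omega<1$, $0\le\theta\le\omega$ and $0\le\xi\le\frac35(1-\omega)$, with $\omega<\theta+2\xi$. BDSL fails on a correctly ordered nonnegative graph with exactly these parameters.

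2) Let $0<\varepsilon\le\frac14$ and $0<\phi<\frac83\varepsilon$. BDSL fails on arbitrarily large correctly ordered nonnegative graphs with these parameters. These graphs also have $\lambda=\phi_*=\phi$ and $\varepsilon_*=\varepsilon$.

3) Let $0<\varepsilon\le\frac14$. There are arbitrarily large nonnegative graphs with two different partitions into three intervals, each having $\varepsilon_*=\varepsilon$ and $\lambda=\phi_*=2\varepsilon$.

Part 3 shows that no method can improve the factor 2, even with a correct order. In terms of $\phi_*/\varepsilon_*$, the worst-case threshold is therefore exactly $2$ for global optimization and exactly $8/3$ for BDSL.

### 4.2 Block Models with Data-Dependent Orders

**Corollary 4.2.**

1) Suppose $w_{ij}=s_is_jB_{kl}$ for $i\in C_k$ and $j\in C_l$, where all $s_i>0$, the matrix $B$ is positive definite and the degrees are positive. Then BDSL is exact in every correct order.

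2) Let $W=M+E$, with $M$ as in (2). Let $E$ be symmetric, with independent centered $\sigma$-sub-Gaussian entries on and above the diagonal. There is an absolute constant $C_0$ such that, if

$$\gamma:=\min_k|C_k|\mu_k\ge C_0\,\sigma\sqrt{N(K+\log N)},$$

then with probability at least $1-1/N$, BDSL is exact **simultaneously in all correct orders**.

Part 1 includes (2), by taking $s_i=1$ and $B=\mathrm{diag}(\mu_k)+\beta\mathbf 1\mathbf 1^{\mathsf T}$. Part 2 covers any correct order computed from $W$ itself. The scale $\sigma\sqrt{N\log N}$ is necessary for this conclusion already when $K=2$ (Appendix A.7). We do not claim that the dependence on $K$ is optimal.

## 5 Conclusions

The correctness of BDSL needs neither Gaussian weights, nor constant blocks, nor an expectation. It follows from $\omega>\theta+2\xi$ in general and from $\phi>\frac83\varepsilon$ for nonnegative graphs, with optimal constants in both cases. Other algorithms reach the identifiability constant 2 and tolerate an imperfect or missing order. Those results require small leakage, whereas Theorem 3.2 allows an arbitrarily strong background $\beta$. We leave open whether $\phi_*>2\varepsilon_*$ alone permits polynomial-time recovery without an order.

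## REFERENCES

R. Andersen and K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

Anonymous. Clustering structure identification with ordering graph. Manuscript under double-blind review, n.d.

M. Boedihardjo, S. Deng, and T. Strohmer. A performance guarantee for spectral clustering. *SIAM Journal on Mathematics of Data Science*, 2021.

V. Brault, M. Delattre, E. Lebarbier, T. Mary-Huard, and C. Lévy-Leduc. Estimating the number of block boundaries from diagonal blockwise matrices without penalization. *Scandinavian Journal of Statistics*, 2017.

M. Dadon, W. Huleihel, and T. Bendory. Detection and recovery of hidden submatrices. arXiv:2306.06643, 2023.

A. De Rosa and A. Khajavirad. The ratio-cut polytope and K-means clustering. *SIAM Journal on Optimization*, 2022.

R. Kannan, S. Vempala, and A. Vetta. On clusterings: good, bad and spectral. *Journal of the ACM*, 2004.

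S. Ling and T. Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: a performance guarantee for spectral clustering. *Foundations of Computational Mathematics*, 2020.

K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Bilu–Linial stable instances of max cut and minimum multiway cut. *SODA*, 2014.

M. Meilă and J. Shi. A random walks view of spectral segmentation. *AISTATS*, 2001.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2000.

E. S. Venkatraman. *Consistency results in multiple change-point problems*. PhD thesis, Stanford University, 1992.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

W. Zhao. Block-diagonal guided DBSCAN clustering. arXiv:2404.01341, 2024.

## A Appendix

### A.1 Proof of Theorem 3.1

Take $x$ from (1), so that $x^{\mathsf T}W\mathbf 1_S=Q(S)$. Put

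$$z=\mathbf 1_L+\alpha\mathbf 1_C=(1-\alpha)\mathbf 1_L+\alpha\mathbf 1_{L\cup C}.$$

Then $\mathbf 1_{L\cup A}=z+(ab/c)x$. By (1),

$$W(L\cup A,L\cup A)=z^{\mathsf T}Wz+\frac{ab}{c}\Big[h(A,B)+2(1-\alpha)Q(L)+2\alpha Q(L\cup C)\Big].$$

Next,

$$\begin{aligned}z^{\mathsf T}Wz&=(1-\alpha)W(L,L)+\alpha W(L\cup C,L\cup C)-\alpha(1-\alpha)W(C,C)\\ &=v(L\cup A)\big[(1-\alpha)f(L)+\alpha f(L\cup C)\big]-\frac{ab}{c}h(L,C).\end{aligned}$$

The second line uses $v(L)=v(L\cup A)-a$ and $v(L\cup C)=v(L\cup A)+b$. It also holds for empty $L$. Dividing by $v(L\cup A)$ gives

$$(1-\alpha)f(L)+\alpha f(L\cup C)-f(L\cup A)=\frac{ab}{c}\,\frac{\Gamma_L}{v(L\cup A)}.$$

Apply the same formula to $(R,B,A)$, which replaces $\alpha$ by $1-\alpha$ and $Q$ by $-Q$. Adding the two formulas gives (3). ∎

### A.2 Proof of Theorem 3.2

We show by induction that all blocks remain aligned. While there are fewer than $K$ aligned blocks, a cut at a true boundary is available, and its gain is at least $\omega$. It suffices to show that every other cut is strictly worse than some available true cut.

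Consider a cut at an inner split $C=A\cup B$ of a block $L\cup C\cup R$. Put $\kappa=\theta+2\xi<\omega$. Then $\Gamma_L\ge h(L,C)-\kappa$. This bound is positive if $L\ne\emptyset$ and equals $-\kappa$ otherwise. The same holds for $\Gamma_R$.

**Case 0: $L=R=\emptyset$.** Then $g\le\theta<\omega$.

**Case 1: $L,R\ne\emptyset$.** By (3), $g<\max(g_0,g_1)$, and both $g_0$ and $g_1$ are gains of available true cuts.

**Case 2: exactly one is empty, say $L$.** Then $g_0=0$ and $v(L\cup A)=a$. So (3) gives $g<\alpha g_1+(1-\alpha)\kappa<g_1$, since $g_1\ge\omega$.

After $K-1$ steps there are $K$ aligned blocks, which must be the clusters. ∎

### A.3 Proof of Theorem 3.3

We use the same induction and notation. Put

$$u=v(L),\quad u'=v(R),\quad \ell_A=P(A,V\setminus C),\quad \ell_B=P(B,V\setminus C),\quad \phi_0=W(A,B)\Big(\frac1a+\frac1b\Big).$$

Then $0\le\ell_A,\ell_B\le\varepsilon$ and $\phi_0\ge\phi$. Direct computation gives

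$$f(C)=1-\alpha\ell_A-(1-\alpha)\ell_B,\quad h(A,B)=1-\phi_0-(1-\alpha)\ell_A-\alpha\ell_B,\quad Q(C)=\ell_B-\ell_A.\tag{6}$$

Every aligned interval $J$ satisfies $1-\varepsilon\le f(J)\le1$. Define

$$p=f(L\cup C)-f(L),\qquad p'=f(C\cup R)-f(R),$$

$$x=\ell_A-2P(A,R),\qquad y=\ell_B-2P(B,L).$$

We have $x,y\le\varepsilon$, and $p'\le\varepsilon$ when $R\ne\emptyset$. Since $h(L,C)=f(C)-p$, equation (6) yields

$$\Gamma_L=\phi_0-p-\big(2P(A,L)-\ell_A\big)-y.\tag{7}$$

The inequality $P(A,L)+P(A,R)\le\ell_A$ gives $2P(A,L)-\ell_A\le x$. With the mirror argument,

$$\Gamma_L\ge\phi-p-x-y,\qquad \Gamma_R\ge\phi-p'-x-y.\tag{8}$$

Finally, $g_1-g_0=p-p'$, so (3) becomes

$$\frac{g_1-g}{1-\alpha}=p-p'+\frac{a}{u+a}\Gamma_L+\frac{a}{u'+b}\Gamma_R.\tag{9}$$

**Claim.** If $L\ne\emptyset$ and $y\ge0$, then $(c+a)(\varepsilon-p)\ge by$. If $R\ne\emptyset$ and $x\ge0$, then $(c+b)(\varepsilon-p')\ge ax$.

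By symmetry we prove only the first statement. We have

$$\mathrm{cut}(L\cup C)=\mathrm{cut}(L)-a\big(2P(A,L)-\ell_A\big)+by,\qquad p=\frac{\mathrm{cut}(L)}u-\frac{\mathrm{cut}(L\cup C)}{u+c}.$$

Also $\mathrm{cut}(L)\le\varepsilon u$ and $a(2P(A,L)-\ell_A)\le W(A,L)\le\varepsilon\min(u,a)$. Hence $(u+c)p\le c\varepsilon+\varepsilon\min(u,a)-by$, that is,

$$\varepsilon-p\ge\frac{\varepsilon\max(u-a,0)+by}{u+c}.$$

If $u\le a$, the claim follows at once. If $u>a$, the right side is a weighted average of $\varepsilon$ and $by/(c+a)$. The latter is at most $\varepsilon$, so the claim follows again.

**Case 0: $L=R=\emptyset$.** By (6), $g\le1-\phi<1-2\varepsilon\le\omega$.

**Case 1: $L,R\ne\emptyset$.** By mirror symmetry, assume $p\ge p'$. Using $p-p'\ge\frac a{u+a}(p-p')$ and (8) in (9),

$$\frac{g_1-g}{1-\alpha}\ge\Big(\frac a{u+a}+\frac a{u'+b}\Big)(\phi-p'-x-y).$$

If $\min(x,y)<0$, then $p'+x+y\le2\varepsilon$. Otherwise, add the two inequalities of the claim and use $p\ge p'$:

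$$3c(\varepsilon-p')\ge ax+by\ge c\min(x,y).$$

It follows that

$$p'+x+y\le\varepsilon+\max(x,y)+\tfrac23\min(x,y)\le\tfrac83\varepsilon.$$

In both situations $g_1>g$.

**Case 2: exactly one is empty, say $L$.** Now $u=0$. By (7),

$$p-p'+\Gamma_L=\phi_0-p'+\ell_A-\ell_B\ge\phi-2\varepsilon>0.$$

Suppose $a\le2b$. The coefficient of $\Gamma_R$ in (9) is at most 2, and $\Gamma_R\ge\phi-3\varepsilon$. Thus (9) is at least $\min(\phi-2\varepsilon,\,3\phi-8\varepsilon)>0$.

Suppose $a>2b$. If $x\ge0$, the claim gives $p'\le\varepsilon-x/2$, so $p'+x+y\le\frac52\varepsilon$. If $x<0$, then $p'+x+y\le2\varepsilon$. Either way $\Gamma_R>0$ by (8), and (9) is positive.

Thus $g_1>g$, which completes the induction. ∎

### A.4 Proof of Theorem 3.4

*Every kept set is a union of clusters.* Suppose $S$ divides a cluster into nonempty parts $A,B$ with $v(A)\le v(B)$. Then $W(A,B)\ge\phi_*v(A)/2\ge\tau v(A)$. Some $i\in A$ sends at least $\tau d_i$ across the cut, so $S$ is rejected.

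*Every cluster is kept.* Each cluster passes the test, because $\varepsilon_*<\tau$. It remains to show that $C_k$ is the unique minimizer for $J=J_k$. Let $S\ne C_k$, and put $T=S\triangle C_k$ and $t_l=v(T\cap C_l)/v(C_l)$. Replacing $C_k$ by $S$ has three effects.

- The weight cut inside $C_l$ rises from zero to at least $\phi_*t_l(1-t_l)v(C_l)$.
- The weight cut between clusters falls by at most $\varepsilon_*v(T)$, since every affected edge has an endpoint in $T$.
- The distance to $J$ changes by $v(T)-2v\big(T\cap(C_k\triangle J)\big)$.

The set $C_k\triangle J$ contains at most a fraction $\delta$ of each cluster's volume. Since $\phi_*\ge2\tau$, the objective increases by at least $\sum_lv(C_l)G(t_l)$, where

$$G(t)=2\tau t(1-t)-\varepsilon_*t+\tau\big(t-2\min(t,\delta)\big).$$

For $0<t\le\delta$, we have $G(t)=t\big(\tau(1-2t)-\varepsilon_*\big)>0$. On $[\delta,1]$ the function is concave, with $G(\delta)\ge0$ and $G(1)=\tau(1-2\delta)-\varepsilon_*>0$. So $G>0$ on $(0,1]$, and $G(0)=0$. Some $t_l$ is positive, so the increase is strict.

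The minimal kept sets are therefore exactly the clusters. ∎

### A.5 Proof of Theorem 3.5

Every partition into $K$ nonempty sets $S_k$ gives a feasible matrix $\sum_k\mathbf 1_{S_k}\mathbf 1_{S_k}^{\mathsf T}/v(S_k)$, with objective $\sum_kf(S_k)$. Let $X$ be any feasible matrix. Write $v_k=v(C_k)$ and

$$m_k(i)=\frac1{v_k}\sum_{l\in C_k}d_lX_{il},\qquad \Delta=\sum_k\sum_{j\notin C_k}d_jm_k(j).$$

The constraints $X\ge0$ and $Xd=\mathbf 1$ give $0\le m_k(i)\le1/v_k$ and $\sum_id_im_k(i)=1$. Therefore

$$\Delta\ge0,\qquad\sum_k\sum_{i\in C_k}d_im_k(i)=K-\Delta.\tag{10}$$

We split the sum

$$K-\langle W,X\rangle=\sum_{i,j}w_{ij}(X_{ii}-X_{ij})$$

into two parts.

*Pairs inside a cluster.* Write $X_{ij}=\langle z_i,z_j\rangle$ and apply (4) to each coordinate. By (10), these pairs contribute

$$\sum_k\sum_{i<j\in C_k}w_{ij}\|z_i-z_j\|^2\ge\lambda\sum_k\sum_{i\in C_k}d_i\big(X_{ii}-m_k(i)\big)=\lambda\Delta.$$

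*Pairs between clusters.* Let $i\in C_k$ and $j\notin C_k$. Average the constraint $X_{ii}-X_{ij}\ge X_{il}-X_{jl}$ over $l\in C_k$ with weights $d_l/v_k$. This gives

$$X_{ii}-X_{ij}\ge\frac1{v_k}-\Big(\frac1{v_k}-m_k(i)\Big)-m_k(j).$$

Multiply by $w_{ij}$ and sum over all such ordered pairs. The first terms sum to $K-\langle W,X^*\rangle$. Both subtracted terms are nonnegative, and a vertex $i$ sends at most $\varepsilon_*d_i$ outside its cluster. Their weighted sums are therefore at most

$$\varepsilon_*\sum_k\sum_{i\in C_k}d_i\Big(\frac1{v_k}-m_k(i)\Big)=\varepsilon_*\Delta\qquad\text{and}\qquad\varepsilon_*\sum_k\sum_{j\notin C_k}d_jm_k(j)=\varepsilon_*\Delta.$$

Combining the two parts,

$$\langle W,X^*\rangle-\langle W,X\rangle\ge(\lambda-2\varepsilon_*)\Delta.\tag{11}$$

If $\Delta=0$, then $X$ vanishes between clusters. With $D=\mathrm{diag}(d)$, the matrix $D^{1/2}XD^{1/2}$ then fixes the $K$ orthogonal vectors $D^{1/2}\mathbf 1_{C_k}$. It is positive semidefinite with trace $K$, so it is the projection onto their span. Hence $X=X^*$, which proves part 1.

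When $X$ comes from a partition, the coordinates of the vectors $z_i$ can be taken to be scaled indicator vectors. Then (11) holds with $\phi_*$ in place of $\lambda$, which proves part 2. ∎

### A.6 Proof of Proposition 4.1

Take the clusters $\{1\},\{2,3\},\{4\}$ and the nonnegative matrix

$$W=\begin{pmatrix}1-s&x&y&0\\x&q&m&y\\y&m&q&x\\0&y&x&1-s\end{pmatrix},\qquad s=x+y,\quad q+m=1-s,\quad x\ge y.$$

All degrees equal 1. We have $h(\{1\},\{2,3\})=1-\frac53s$ and $h(\{1\},\{2,3,4\})=1-\frac43s$. By symmetry and direct computation,

$$\omega=1-\tfrac53s,\qquad\theta=q-m,\qquad\xi=x-y.$$

At the first step, both true cuts have gain $1-\frac43s$. The false middle cut has gain $q+x-y$, which exceeds this by $(\theta+2\xi-\omega)/2$.

For part 1, take $s=\frac35(1-\omega)$ and

$$x=\frac{s+\xi}2,\quad y=\frac{s-\xi}2,\quad q=\frac{1-s+\theta}2,\quad m=\frac{1-s-\theta}2.$$

These are nonnegative in the stated range, and BDSL makes the false cut.

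For part 2, take $x=\varepsilon$, $y=0$ and $m=\phi/2$. The false cut has gain $1-\phi/2>1-\frac43\varepsilon$. Now replace $W$ by $W\otimes(\mathbf 1_n\mathbf 1_n^{\mathsf T}/n)$. The three gains just compared are unchanged, all degrees equal 1, and every vertex has leakage $\varepsilon$. The within-cluster Laplacians have a simple eigenvalue zero, and their other eigenvalues lie in $\{\phi,1-\varepsilon\}$. Since $\phi<1-\varepsilon$ and the middle split attains $\phi$, the cohesion, $\phi_*$ and $\lambda$ all equal $\phi$.

For part 3, put weight $\varepsilon$ on the edges $\{1,2\}$ and $\{3,4\}$, and weight $1-\varepsilon$ on each diagonal entry. The partitions $\{1\},\{2\},\{3,4\}$ and $\{1,2\},\{3\},\{4\}$ both have the stated parameters. The same tensor product preserves them. ∎

### A.7 Proof of Corollary 4.2

**Part 1.** All vertices of a cluster have the same row $P(\{i\},\cdot)$. For an inner split, the vector in (1) thus satisfies $x^{\mathsf T}W=0$, so $\theta=\xi=0$. For adjacent aligned intervals, $x^{\mathsf T}Wx=z^{\mathsf T}Bz$ with $z_k=\sum_{i\in C_k}s_ix_i$. Here $z\ne0$, so $\omega>0$. Theorem 3.2 applies.

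**Part 2.** Put $s=\gamma/24$. Consider the event that $\|E\|_{\rm op}\le s$ and that $|E(\{i\},J)|\le s$ for every vertex $i$ and every union $J$ of clusters.

The second requirement fails with probability at most $2N2^K\exp(-s^2/(2\sigma^2N))$. For the first, we use Corollary 4.4.8 of Vershynin (2018): for an absolute constant $C_1$, such a matrix satisfies $\|E\|_{\rm op}\le C_1\sigma(\sqrt N+t)$ with probability at least $1-4e^{-t^2}$. For large enough $C_0$, the event has probability at least $1-1/N$. It does not refer to an order. Assume it holds, and take any correct order.

A bar denotes a quantity computed from $M$. Put

$$n_k=|C_k|,\qquad \bar d_k=n_k\mu_k+N\beta,\qquad\omega_0=\frac\gamma{\gamma+N\beta},\qquad\eta=\frac{\omega_0}{24}.$$

Then $n_k\mu_k\ge\omega_0\bar d_k$ and $s\le\eta\bar d_k$. In particular, $|d_i-\bar d_k|\le\eta\bar d_k$ for $i\in C_k$, so the degrees are positive.

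Let $L,R$ be adjacent aligned intervals with $M$-volumes $u,u'$. Apply (1) and drop the nonnegative $\beta$ term:

$$\bar h(L,R)\ge\frac{uu'}{u+u'}\left(\sum_{C_k\subseteq L}\frac{\mu_kn_k^2}{u^2}+\sum_{C_k\subseteq R}\frac{\mu_kn_k^2}{u'^2}\right)\ge\omega_0.$$

For nonempty $A$ and a union $J$ of clusters, $0\le\bar P(A,J)\le1$, and

$$|P(A,J)-\bar P(A,J)|=\frac{|E(A,J)-\bar P(A,J)E(A,V)|}{v(A)}\le\frac{2\eta}{1-\eta}\le3\eta.$$

Hence $\omega\ge\omega_0-9\eta$ and $\xi\le6\eta$.

For an inner split of $C_k$, formula (1) gives $h(A,B)=y^{\mathsf T}Wy$, where $y$ is supported on $C_k$, $\sum d_iy_i=0$ and $\sum d_iy_i^2=1$. Thus

$$\|y\|^2\le\frac1{(1-\eta)\bar d_k},\qquad\Big|\sum_iy_i\Big|=\Big|\sum_iy_i\Big(1-\frac{d_i}{\bar d_k}\Big)\Big|\le\eta\sqrt{n_k}\,\|y\|.$$

Since $(\beta+\mu_k)n_k\le\bar d_k$,

$$h(A,B)=(\beta+\mu_k)\Big(\sum_iy_i\Big)^2+y^{\mathsf T}Ey\le\frac{\eta^2+\eta}{1-\eta}\le2\eta.$$

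Therefore $\omega-\theta-2\xi\ge\omega_0-23\eta>0$, and Theorem 3.2 applies. ∎

**Necessity of the scale $\sigma\sqrt{N\log N}$.** Take two clusters of size $N/2$ with equal $\mu_k$, standard Gaussian noise, $1\le\beta\le\sqrt N$ and $\gamma\le\frac12\sqrt{N\log N}$. Let $N\to\infty$.

The sums $E(\{i\},C_2)$ for $i\in C_1$ are independent with variance $N/2$. With probability tending to one, their maximum exceeds $0.9\sqrt{N\log N}$. The maximizing vertex $i$ is independent of the noise inside $C_1$, so $E(\{i\},C_1\setminus\{i\})=O_P(\sqrt N)$. Moving $i$ to $C_2$ therefore lowers the cut by at least $0.3\sqrt{N\log N}$. The cut has order $\beta N^2$, so its relative decrease is at least a constant times $\sqrt{\log N}/N^2$.

The normalized cut equals $\mathrm{cut}(C_1)\,v(V)/(v_1v_2)$, where $v_k=v(C_k)$. The move changes $v_1v_2$ by $d_i(v_1-v_2)-d_i^2$. Here $d_i=O_P(N\beta)$, $v_1-v_2=O_P(N)$, and both volumes have order $N^2\beta$. The relative change is thus only $O_P(N^{-2})$, and the move lowers the normalized cut. With probability tending to one, BDSL fails in a correct order that places $i$ next to $C_2$. ∎
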